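# Bounds for tail probabilities of self-normalized sums and martingales using one standardized moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=X_1+\dots+X_n$ be a sum of independent mean zero random variables, and let $V_n^2=X_1^2+\dots+X_n^2$. We assume neither boundedness nor symmetry. If the third Lyapunov fraction $L_3$ is finite, then
$$\mathbb P\{M_n\ge xV_n\}\le 3\exp\{-x^2/2+L_3x^3/3\}\qquad\text{for all } n \text{ and all } x>0,$$
and $1/3$ is the best possible coefficient. This follows from a Bennett type bound whose exponent is optimal at every level. For Lyapunov fractions of order $2<r<3$ we also find the optimal exponent, with a prefactor linear in $x$. There the extremal laws are convolutions of Gaussian and Poisson laws.

Suppose next that the averaged standardized absolute moment of some order $r\ge3$ (the kurtosis if $r=4$) does not exceed that of a Bernoulli law. Then Student's statistic obeys a binomial bound, which is attained up to an absolute factor at the lattice points of the Bernoulli statistic. This fails for $r<3$. For martingales satisfying the conditional form of this assumption, we find the best constant in the sub-Gaussian inequality with the observed quadratic variation.

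## 1. Introduction and results

The inequalities of Hoeffding 1963 compare a sum of bounded random variables with a Bernoulli sum. Talagrand 1995 inserted missing factors in them, and Bentkus 2004 replaced the exponential bounds by constant multiples of binomial tails. Bentkus and Juškevičius 2008 brought skewness and kurtosis into this theory. They noticed that for martingale differences $X_i\le1$, a lower bound for the skewness or an upper bound for the kurtosis bounds the variance, so that the binomial comparison applies.

Skewness and kurtosis are free of scale, whereas the condition $X_i\le1$ requires a known scale. We remove this condition and let the sample supply the scale. The question is then how heavy the tail of Student's statistic can be when a single standardized moment is all that is known.

Let us recall the closest results.

- For symmetric summands the problem reduces to Rademacher sums, see Efron 1969, Jones and Sethuraman 1978, and Pinelis 1994. Pinelis 2007 allows bounded asymmetry.
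- Without symmetry, Shao 1997 found the large deviation rate for each fixed law. Exponential bounds, without optimal exponents, are given by Giné, Götze and Mason 1997 and by Bertail, Gautherat and Harari-Kermadec 2008.
- Jing, Shao and Wang 2003 proved that the relative error of the normal approximation to $\mathbb P\{M_n\ge xV_n\}$ is $O((1+x)^rL_r)$ for $0\le x\le L_r^{-1/r}$ and $2<r\le3$. For refinements and extensions see Wang 2011, Gao, Shao and Shi 2022, and Liu, Shao, Shi and Xu 2026. These are moderate deviation results with unspecified constants.

Except in Theorem 1.4, the variables $X_1,\dots,X_n$ are independent and have mean zero. They need not be identically distributed. Write
$$B_n^2=\sum_i\mathbb EX_i^2>0,\qquad \sigma^2=B_n^2/n,\qquad L_r=B_n^{-r}\sum_i\mathbb E|X_i|^r,\qquad \beta_r=n^{r/2-1}L_r .$$
For identically distributed summands, $\beta_3$ is the absolute skewness and $\beta_4$ is the kurtosis. Put
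$$u(z)=\sqrt{1+z^2/4}-z/2,\qquad \psi(\varepsilon)=1-\varepsilon+\varepsilon\ln\varepsilon .$$
The same function $u$ converts skewness into variance in Bentkus and Juškevičius 2008. By $C$ and $c$ we denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Theorem 1.1.** *Assume that $L=L_3<\infty$, and write $H_3(x,L)=L^{-2}\psi(u^2(xL))$. Then for all $x>0$*
$$\mathbb P\{M_n\ge xV_n\}\le 3e^{-H_3(x,L)}\le3\exp\{-x^2/2+Lx^3/3\}.\tag{1.1}$$

For $2<r<3$ define
$$H_r(x,L)=\inf\bigl\{(1-\varphi)\alpha^2/2+\varphi\,\psi(\varepsilon)/b^2\bigr\},\tag{1.2}$$
where the infimum is over $\alpha\ge0$, $b>0$, $0\le\varphi\le1$ and $0<\varepsilon\le1$ such that
$$\varphi b^{r-2}\le L,\qquad (1-\varphi)\alpha+\varphi(1-\varepsilon)/b\ge x\sqrt{1-\varphi+\varphi\varepsilon}.\tag{1.3}$$
Here $1-\varphi$ is the variance of a Gaussian component, and $\varphi$ is the variance of a Poisson component with jumps $-b$.

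**Theorem 1.2.** *If $2<r<3$ and $L_r\le L$, then for all $x>0$*
$$\mathbb P\{M_n\ge xV_n\}\le\Bigl(4+\frac{rx}{2(r-2)}\Bigr)e^{-H_r(x,L)}.\tag{1.4}$$
*The exponents $H_r$ are optimal for $2<r\le3$. Namely, let $\Pi_r(x,L)$ be the supremum of $\mathbb P\{M_n\ge xV_n\}$ over all $n$ and all summands with $L_r\le L$. Then for all $x,L>0$*
$$\lim_{N\to\infty}N^{-1}\ln\Pi_r\bigl(x\sqrt N,\,LN^{1-r/2}\bigr)=-H_r(x,L).\tag{1.5}$$

The next theorem keeps track of $n$ and recovers the missing factor. Write $\bar X=M_n/n$ and $\hat s^2=V_n^2/n-\bar X^2$, so that Student's statistic is $\sqrt{n-1}\,\bar X/\hat s$. For $0<x<\sqrt n$ we have
$$\{M_n\ge xV_n\}=\{\bar X\ge t\hat s\},\qquad t=x/\sqrt{n-x^2}.\tag{1.6}$$
Let $0<p\le1/2$ and $q=1-p$. Let $\eta,\eta_1,\eta_2,\dots$ be independent, equal to $1$ with probability $p$ and to $0$ otherwise. Their standardized absolute moment is
$$m_r(p)=(pq^r+qp^r)/(pq)^{r/2}.$$
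For $t>0$ put
$$\varepsilon=u^2\bigl(t/\sqrt{pq}\bigr),\qquad \rho=\frac{p\varepsilon}{q+p\varepsilon},\qquad D=D(t)=\rho\ln\frac\rho p+(1-\rho)\ln\frac{1-\rho}q .\tag{1.7}$$

**Theorem 1.3.** *Assume that $\beta_r\le m_r(p)$ for some $r\ge3$. Then for all $n$ and all $t>0$*
$$\mathbb P\{\bar X\ge t\hat s\}\le\frac{C\,e^{-nD}}{1+\varepsilon t\sqrt n}.\tag{1.8}$$
*If $n\rho$ is an integer, then*
$$\mathbb P\{\bar X\ge t\hat s\}\le C\,\mathbb P\{\eta_1+\dots+\eta_n\le n\rho\},\tag{1.9}$$
*and for $X_i=p-\eta_i$ the two probabilities in (1.9) coincide. The constant $C$ does not depend on $n,t,p,r$.*

*If $r=4$ and $t^2\le q/(1+p)$, then also*
$$\mathbb P\{\bar X\ge t\hat s\}\le2e^{-nD}.\tag{1.10}$$

In the martingale version the conditional variances are arbitrary.

**Theorem 1.4.** *Let $r\ge3$. Assume that the differences of a square integrable martingale with $M_0=0$ satisfy*
$$\mathbb E(|X_i|^r\mid\mathcal F_{i-1})\le m_r(p)\,\bigl(\mathbb E(X_i^2\mid\mathcal F_{i-1})\bigr)^{r/2}.$$
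*Put $d=\inf_{t>0}(1+t^{-2})D(t)$. Then $\exp\{\lambda M_k-\lambda^2V_k^2/(4d)\}$ is a supermartingale for every $\lambda\ge0$, and*
$$\mathbb P\{M_k\ge x\ \text{and}\ V_k^2\le y\ \text{for some }k\}\le e^{-dx^2/y},\qquad x,y>0.\tag{1.11}$$
*The constant $d$ cannot be increased, even at the price of a constant factor on the right.*

**Remark 1.5.** Since $m_4(p)=1/(pq)-3$, a bound $\varkappa$ for the kurtosis corresponds to $pq=1/(\varkappa+3)$. The range in (1.10) always contains $t^2\le1/3$. In this range, for any i.i.d. sample with kurtosis at most $\varkappa$, the interval $\bar X\pm t\hat s$ covers the mean with probability at least $1-4e^{-nD}$.

**Remark 1.6.** As $x\to0$ we have $H_3(x,1)=x^2/2-x^3/3+O(x^4)$. By (1.5), the coefficient $1/3$ in (1.1) cannot be lowered.

For $2<r<3$, take $b=1/x$, $\varphi=x^{r-2}$, $\varepsilon=e^{-3/2}$, and choose $\alpha$ to give equality in (1.3). This yields
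$$H_r(x,1)\le x^2/2-(e^{-3/2}+o(1))x^r,\qquad x\to0,$$
which is smaller than $\psi(u^2(x))$ for small $x$. If (1.8) held for such $r$, then adding zero summands and letting $n\to\infty$ would give $H_r(x,1)\ge\psi(u^2(x))$. Thus the condition $r\ge3$ in Theorem 1.3 is necessary. We do not claim that the prefactors in (1.1) and (1.4) are optimal.

**Remark 1.7.** We have $p/(2q)\le d\le\min\{1/2,\ln(1/q)\}$, see Section 2. For conditionally symmetric differences, (1.11) holds with $1/2$ in place of $d$, see Chang, Wilson and Wolff 1985 and de la Peña 1999. Other substitutes for symmetry appear in Bercu and Touati 2008 and in Ivanisvili and Treil 2017.

**Remark 1.8.** Without boundedness, a lower bound for the signed skewness gives nothing. For $X_i=p-\eta_i$ with $p$ small, $M_n/V_n=\sqrt n$ with probability close to $1$. This remains so after adding an atom of mass $K^{-5/2}$ at a large point $K$ and centering, while the skewness tends to $\infty$ with $K$.

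The proofs split the event according to the scale of the sample. All large scales are handled at once by a maximal inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith 2026. Small scales are handled by cubic majorants of Gaussian functions. Section 2 collects facts about the quantities (1.7), and Section 3 gives the proofs.

## 2. An analytic description of the bounds

Write $\theta=-\ln\varepsilon$. The relation $\varepsilon=u^2(z)$ is equivalent to $1-\varepsilon=z\sqrt\varepsilon$, and to $z=2\sinh(\theta/2)$. Furthermore,
$$\psi(\varepsilon)=1-\varepsilon-\theta\varepsilon=\int_0^\theta ve^{-v}dv\asymp\min\{1,\theta^2\}.$$
The derivative of $\psi(u^2(z))$ equals $2z\theta/(e^{2\theta}-1)$. It is at least $z(1-\theta)\ge z-z^2$, and it equals $z-z^2+O(z^3)$. Hence
$$\psi(u^2(z))\ge z^2/2-z^3/3,\tag{2.1}$$
and the difference of the two sides is $O(z^4)$.

In the setting of (1.7) put $Z=q+p\varepsilon\in[1/2,1]$. Then
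$$p-\rho=\frac{pq(1-\varepsilon)}Z,\qquad t=\frac{p-\rho}{\sqrt{\rho(1-\rho)}},\qquad D=-\theta\rho-\ln Z.\tag{2.2}$$
The function $(p-y)/\sqrt{y(1-y)}$ decreases on $(0,1)$. So for $X_i=p-\eta_i$ the event $\bar X\ge t\hat s$ is the event $\sum\eta_i\le n\rho$.

The lower bound in Remark 1.7 follows from $D\ge(p-\rho)^2/(2pq)$ and $(p-\rho)^2+\rho(1-\rho)\ge p^2$. The upper bound follows by letting $t\to0$ and $t\to\infty$.

For fixed $p$ we have $dD/d\theta=pq\,\theta\varepsilon/Z^2$. Therefore $h=nD$ satisfies
$$h\asymp np\min\{1,\theta^2\},\qquad \varepsilon h\asymp n\varepsilon^2t^2.\tag{2.3}$$
Thus the right-hand side of (1.8) has the order of
$$G=e^{-h}/(1+\sqrt{\varepsilon h}).$$

If $j=n\rho$ is an integer, then
$$\mathbb P\{\eta_1+\dots+\eta_n\le j\}\ge cG.\tag{2.4}$$
For $\theta\ge1$, Stirling's formula gives $\mathbb P\{\sum\eta_i=j\}\ge ce^{-h}/\sqrt j$, and $j\le2np\varepsilon\le C\varepsilon h$. For $\theta<1$ we use the inequality of Zubkov and Serov 2013. It states that the left-hand side of (2.4) is at least the standard normal tail at $\sqrt{2h}$, which is at least $ce^{-h}/(1+\sqrt h)$.

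Finally, let $\zeta$ equal $1$ with probability $\rho$ and $0$ otherwise, and put $W_s=p+s(\zeta-p)$. We have $\mathbb E(\zeta-p)^2=pq(p+q\varepsilon)/Z$. Together with (2.2) this gives, whenever $\alpha+A=\theta$,
$$\mathbb E(\alpha W_s+AW_s^2)=\theta\rho+(1-s)\frac{pq}Z\Bigl[\alpha(1-\varepsilon)-2A\varepsilon+A(1-s)(p+q\varepsilon)\Bigr].\tag{2.5}$$

## 3. Proofs

*Proof of Theorem* **1.4**. We derive it from Theorem 1.3. Let $X$ be a non-degenerate mean zero variable with $\mathbb E|X|^r\le m_r(p)(\mathbb EX^2)^{r/2}<\infty$, and take $n$ independent copies of $X$. Put $T=(M_n)_+/V_n\le\sqrt n$, with $0/0=0$.

By (1.6) and (1.8) we have $\mathbb P\{T\ge x\}\le Ce^{-dx^2}$ for $0<x<\sqrt n$. Integration gives $\mathbb Ee^{dT^2}\le1+Cdn$. Since $\lambda M_n-\lambda^2V_n^2/(4d)\le dT^2$, it follows that
$$\bigl(\mathbb E\exp\{\lambda X-\lambda^2X^2/(4d)\}\bigr)^n\le1+Cdn\qquad\text{for all }n.$$
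Hence the expectation is at most $1$. Applied to the conditional laws, this gives the supermartingale property. The maximal inequality for nonnegative supermartingales, with $\lambda=2dx/y$, yields (1.11).

For optimality take $X_i=p-\eta_i$, a rational $\rho$, and $n\to\infty$ with $n\rho$ an integer. The event $\sum\eta_i=n\rho$ has probability at least $e^{-nD}/(n+1)$. On it $M_n>0$ and $V_n$ are constant, and $M_n^2/V_n^2=n/(1+t^{-2})$. $\square$

The proof of Theorem 1.3 needs four lemmas. Quadratic majorants like the one in case (a) below appear in Delyon 2009 and in Bercu and Touati 2019.

**Lemma 3.1.** *Let $\theta>0$, $\varepsilon=e^{-\theta}$, $\psi=\psi(\varepsilon)$ and $\alpha+A=\theta$. Put*
$$f(y)=e^{-\alpha y-Ay^2},\qquad R(y)=1-\alpha y+c_2y^2+c_3|y|^3,$$
*where $c_3=2\psi-\alpha(1-\varepsilon)$ and $c_2+c_3=\varepsilon-1+\alpha$. Consider three cases:*

- *(a) $A=\theta\coth(\theta/2)-2$;*
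- *(b) $\theta<\ln9$ and $\alpha=4\theta\varepsilon/(3+\varepsilon)$, that is, $\alpha(1-\varepsilon)=4A\varepsilon/3$;*
- *(c) $\theta\ge\ln9$ and $\alpha=0$.*

*In each case $c_3\ge0$, and $f\le R$, $f\le C$, $R\ge c\varepsilon$ on $\mathbb R$.*

*In case (a) we have $c_3=0$, $c_2\asymp\min\{1,\theta^2\}$, $0<\alpha\le\min\{\theta,2\}$ and $0<A\le\min\{\theta,\theta^2/6\}$. In case (c)*
$$R(y)-f(y)\ge c\,y^2(1-y)^2,\qquad0\le y\le1.\tag{3.1}$$

*Proof.* Let $P(y)=1-\alpha y+c_2y^2+c_3y^3$. This polynomial has the same values and first derivatives as $f$ at $0$ and $1$. Hence
$$Q=f\cdot(P/f)'=P'+(\alpha+2Ay)P$$
vanishes at $0$, at $1$, and, by Rolle's theorem, at some $y_1\in(0,1)$.

*Case (a).* Here
$$\alpha=2-\frac{2\theta}{e^\theta-1},\qquad c_3=0,\qquad c_2=\frac{2\varepsilon(\sinh\theta-\theta)}{1-\varepsilon}.$$
These formulas and $1<v\coth v\le1+v^2/3$ give the bounds for the parameters. The polynomial $Q$ is a cubic with positive leading coefficient and roots $0,y_1,1$. Therefore $P/f\ge1$.

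The quantities
$$\ln\max f=\frac{\alpha^2}{4A},\qquad \frac{\min R}\varepsilon=1-\frac{(\theta+A)^2\varepsilon}{4c_2}$$
are positive and continuous in $\theta$. They tend to $3/2$ and $1/4$ as $\theta\to0$, and to $0$ and $1$ as $\theta\to\infty$. This settles (a).

*The inequality $f\le R$ in cases (b) and (c).* We first check that $c_3>0$, $A\ge\alpha^2/6$ and
$$\Phi:=c_2-\alpha^2/2+A=\theta(1+2\varepsilon)-3(1-\varepsilon)+\alpha(1-\varepsilon)-\alpha^2/2>0.$$
In case (c) the first two conditions are obvious. The function $\Phi$ increases for $\theta\ge\ln9$, and its value at $\ln9$ is $(11\ln9-24)/9>0$.

In case (b) we have $A=3\theta(1-\varepsilon)/(3+\varepsilon)$. Since $\theta/(1+\theta)\le1-\varepsilon\le\theta$, we get $\theta^2/5\le A\le\theta^2$. Let $A_*\le\theta^2/6$ be the value of $A$ in case (a). Then $c_3=(1-\varepsilon)(A-A_*)\asymp\theta^3$. Furthermore,
$$e^\theta(3e^\theta+1)^2\Phi=(9\theta-27)e^{3\theta}+(36\theta+9)e^{2\theta}+(15+5\theta-8\theta^2)e^\theta+3-2\theta.$$
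This entire function and its first derivative vanish at $0$. Its derivative of order $j\ge2$ at $0$ is
$$3^j(3j-27)+2^j(18j+9)+15+5j-8j(j-1).$$
For $j=2,\dots,8$ these numbers are $0,0,20,132,732,3872,19092$, and for $j\ge9$ they are clearly positive. Thus $\Phi>0$.

In both cases $Q=2Ac_3\,y(y-y_1)(y-1)(y-y_2)$ with a real $y_2$. Since $Q'(0)=2\Phi>0$, we have $y_2<0$. Hence $P/f\ge1$ on $[0,\infty)$. Equality holds only at $0$ and $1$, and both minima are non-degenerate.

For $y>0$, the inequality $\sinh v\le ve^{v^2/6}$ gives
$$f(-y)-f(y)=2e^{-Ay^2}\sinh(\alpha y)\le2\alpha y=R(-y)-R(y).\tag{3.2}$$
So $f\le R$ on $\mathbb R$. Also $f\le e^{\alpha^2/(4A)}\le e^{3/2}$.

*The lower bound for $R$.* In case (b) we have $\alpha\le\theta$, $|c_2|\le C\theta^2$ and $c_3\ge c\theta^3$. Hence $R\ge1$ for $|\theta y|\ge C$, and $R\ge f\ge c$ for the remaining $y$.

In case (c) we have $R\ge f\ge\varepsilon$ on $[-1,1]$. For $|y|=1+z>1$ we use $\psi>1/2$ to get
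$$R=\varepsilon-2\theta\varepsilon z+(4\psi-1+\varepsilon)z^2+2\psi z^3\ge\varepsilon-\theta^2\varepsilon^2\ge(1-4e^{-2})\varepsilon.$$

*Proof of (3.1).* Let $N$ be a Poisson variable with mean $\theta$. Then $f(y)=\mathbb E(1-y^2)^N$ and $\psi=\mathbb P\{N\ge2\}$. The quartic
$$R_4(y)=\varepsilon+\theta\varepsilon(1-y^2)+\psi\,(1-y^2)^2\tag{3.3}$$
equals $P(y)+\psi\, y^2(1-y)^2$. Therefore on $(0,1)$
$$\frac{R(y)-f(y)}{y^2(1-y)^2}=\psi\cdot\Bigl[(1+y)^2\sum_{j\ge0}\mathbb P\{N\ge j+3\mid N\ge2\}(1-y^2)^j-1\Bigr].$$
For $\theta=\ln9$ this is bounded below by a positive constant, because the two minima are non-degenerate. Both factors on the right increase with $\theta$, since the Poisson family has monotone likelihood ratio. $\square$

The next lemma is due to Ming, Ramdas, Shen, Wang and Waudby-Smith 2026. For completeness we give a continuous version of their argument.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_n>0$ be independent, with $\sum\mathbb E\xi_i\le n$. Then for $T>1$*
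$$\mathbb P\Bigl\{\max_{0\le v\le1}\prod_i(1-v+v\xi_i)\ge T\Bigr\}\le1/T.$$

*Proof.* Put $\mu_i=\mathbb E\xi_i$ and $\ell_i(v)=v\mu_i/(1-v+v\mu_i)$. Since $\prod(1-v+v\mu_i)\le1$, the product in the lemma is at most
$$F(v)=\prod_i\bigl(1+\ell_i(v)(\xi_i/\mu_i-1)\bigr).$$
Let $\tau$ be the first $v$ with $F(v)\ge T$, and let $\tau=1$ if there is none. Then
$$F(\tau)=1+\int_0^1F'(v)\,\mathbb I\Bigl\{\max_{[0,v]}F<T\Bigr\}dv.$$
The $i$th term of $F'(v)$ is $\xi_i/\mu_i-1$ times a nonnegative factor not involving $\xi_i$. The indicator is non-increasing in $\xi_i$. By Chebyshev's association inequality, applied conditionally on the other variables, each term contributes a non-positive expectation. Thus $\mathbb EF(\tau)\le1$, and Markov's inequality applies. $\square$

The missing factor comes from a change of measure, as in Talagrand 1995.

**Lemma 3.3.** *Let $K\ge1$, $0<\varepsilon\le1$, $h>0$ and $w\ge-K$. Let $\xi_i\in[\varepsilon/K,K]$ be independent, with $\sum\mathbb E\xi_i\le n\mu$. Then*
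$$\mathbb P\Bigl\{\prod_i\xi_i\ge\mu^ne^{h+w}\Bigr\}\le C_K\,\frac{e^{-h-w}}{1+\sqrt{\varepsilon h}},$$
*where $C_K$ depends only on $K$.*

*Proof.* Put $\ell_i=\ln(\xi_i/\mathbb E\xi_i)$ and $S=\sum\ell_i$. By the inequality of arithmetic and geometric means, the event implies $S\ge h+w$. If $\varepsilon h\le1$, Markov's inequality suffices. Assume that $\varepsilon h>1$.

Under $d\tilde{\mathbb P}=e^Sd\mathbb P$ the $\ell_i$ are independent. Let $\ell_i'$ be independent copies of them under this law, and put
$$\Delta=\sum_i\tilde{\mathbb E}\min\{1,(\ell_i-\ell_i')^2\}.$$
The inequality of Esseen 1968 states that $\tilde{\mathbb P}\{z\le S\le z+1\}\le C/\sqrt\Delta$ for all $z$. Hence
$$\mathbb P\{S\ge h+w\}=\tilde{\mathbb E}\,e^{-S}\,\mathbb I\{S\ge h+w\}\le Ce^{-h-w}/\sqrt\Delta.$$
This suffices if $\Delta\ge\varepsilon h/(2K^2)$.

Otherwise we use $|\ell_i-\ell_i'|\le\ln(K^2/\varepsilon)$, which gives
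$$\sum_i\operatorname{Var}e^{\ell_i}=\sum_i\tilde{\mathbb E}\bigl(\cosh(\ell_i-\ell_i')-1\bigr)\le K^2\Delta/\varepsilon\le h/2.$$
Then $\mathbb Ee^{2S}\le e^{h/2}$, and $\mathbb P\{S\ge h+w\}\le e^{-h-w}e^{K-h/2}$. $\square$

Henceforth $Y_i=p-\sqrt{pq}\,X_i/\sigma$, and $Y$ denotes a variable whose law is the average of the laws of the $Y_i$. Thus $\mathbb EY=\mathbb EY^2=p$. The condition $\beta_r\le m_r(p)$ reads $\mathbb E|Y-p|^r\le\mathbb E|\eta-p|^r$. For moment inequalities related to the next lemma, see Shevtsova 2014.

**Lemma 3.4.** *Assume that $\beta_r\le m_r(p)$ with $r\ge3$. For $1\le a\le1/q$ put $T=1-a(1-Y)$. Then*
$$\max\{\mathbb E|T|^3,\ \mathbb E|T|^r\}\le\mathbb ET^2=p+q(a-1)^2.$$

*Proof.* We have $T=a(Y-\delta)$ with $\delta=1-1/a\in[0,p]$. Put $g_\delta(y)=|y-\delta|^r$. We claim that $\mathbb Eg_\delta(Y)\le\mathbb Eg_\delta(\eta)$.

For $\delta=p$ this is the assumption. For $p=1/2$ the assumption forces $Y$ to have the law of $\eta$. So let $\delta<p<1/2$.

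The cubic which interpolates $g_\delta$ and $g_\delta'$ at $0$ and $1$ has leading coefficient
$$J(\delta)=\int_0^1g_\delta'''(y)\,y(1-y)\,dy.$$
The function $J$ strictly decreases, and $J(1/2)=0$. Hence $k=J(\delta)/J(p)>1$. By the choice of $k$, there is a quadratic $P$ such that $F=kg_p-g_\delta-P$ has double zeros at $0$ and $1$.

The function $F'''$ changes sign once, from minus to plus. Indeed, its sign is that of $y-p$ if $r=3$, and that of $k^{1/(r-3)}(y-p)-(y-\delta)$ if $r>3$. So $F''$ has at most two zeros. By Rolle's theorem it has two in $(0,1)$, and its signs are $+,-,+$. It follows that $F\ge0$. Since $Y$ and $\eta$ have the same first two moments,
$$\mathbb Eg_\delta(Y)\le k\,\mathbb Eg_p(Y)-\mathbb EP(Y)\le k\,\mathbb Eg_p(\eta)-\mathbb EP(\eta)=\mathbb Eg_\delta(\eta).$$
This proves the claim. As $a-1\le1$, we obtain $\mathbb E|T|^r\le p+q(a-1)^r\le\mathbb ET^2$. Hölder's inequality then gives $\mathbb E|T|^3\le\mathbb ET^2$. $\square$

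*Proof of Theorem* **1.3**. Let $E=\{\bar X\ge t\hat s\}$. By Section 2, both (1.8) and (1.9) follow from $\mathbb P(E)\le CG$.

Introduce the random scale $s=(p-\bar Y)/(p-\rho)$, where $\bar Y$ is the sample mean of the $Y_i$. On $E$ we have $s\ge0$, and by (2.2) the sample variance of the $Y_i$ is at most $s^2\rho(1-\rho)$. So the sample has the same mean as $W_s$ and no larger variance. Thus on $E$
$$\frac1n\sum_ig(Y_i)\le\mathbb Eg(W_s)\quad\text{for every convex quadratic }g,\tag{3.4}$$
where the expectation is over $\zeta$ only. We split $E$ into three parts.

*Step 1. Large scales, $s\ge1$.* This step uses only the first two moments. Take $f$ and $R$ from case (a) of Lemma 3.1, and put $\gamma=c_2pq/Z$. Then $n\gamma\asymp h$ by (2.3), and
$$R(p)=Z(1-\gamma)>0,\qquad \mathbb ER(p+v(Y-p))=Z\bigl(1-\gamma(1-v^2)\bigr).\tag{3.5}$$
The contracted sample $p+v(Y_i-p)$ satisfies (3.4) with $vs$ in place of $s$. Choosing $v=1/s$, we get
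$$\prod_if(p+v(Y_i-p))\ge e^{-n\theta\rho}=Z^ne^h.$$
Put $\xi_i=R(Y_i)/Z$, so that $\sum\mathbb E\xi_i=n$. By convexity of $R$,
$$f(p+v(Y_i-p))/Z\le(1-v)(1-\gamma)+v\xi_i=\bigl(1-\gamma(1-v)\bigr)(1-v'+v'\xi_i),$$
where $v'=v/(1-\gamma(1-v))\in[0,1]$. Lemma 3.2 yields
$$\mathbb P(E,\ s\ge1)\le e^{-h},\qquad \mathbb P(E,\ s\ge2)\le e^{-h-n\gamma/2}\le CG.\tag{3.6}$$

If $\varepsilon h<1$, then $e^{-h}\le2G$ and the step is complete. It remains to treat $1\le s\le2$ when $\varepsilon h\ge1$. In that case $\theta\le\ln h$.

Put $N=\lceil h\rceil$ and $v_j=1-j/N$. For some $j\in\{1,\dots,N\}$ we have $0\le1-v_js\le2/N$. By (2.5) and (3.4),
$$-\sum_i\ln f(p+v_j(Y_i-p))\le n\theta\rho+np\Bigl(\frac{2\alpha(1-\varepsilon)}N+\frac{4A}{N^2}\Bigr)\le n\theta\rho+C.$$
Here we used $np\,\alpha(1-\varepsilon)\le Ch$ and $npA\le Ch(1+\theta)$.

For each fixed $j$, apply Lemma 3.3 to the values of $\max\{f,c\varepsilon\}\le R$ at the points $p+v_j(Y_i-p)$. By (3.5) their average expectation is at most $Ze^{-cj/n}$. So we can take $w=cj-C$, and the $j$th event has probability at most $Ce^{-cj}G$. Summing over $j$ gives $\mathbb P(E,\ s\ge1)\le CG$.

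*Step 2. Intermediate scales.* Let $E_2$ be the part of $E$ where
$$\theta<\ln9,\qquad s<1,\qquad(1-s)(p+q\varepsilon)\le2\varepsilon/3.$$
Take $f$ and $R$ from case (b). The square bracket in (2.5) is then non-positive, so $\prod f(Y_i)\ge Z^ne^h$ on $E_2$. Lemma 3.4 with $a=1$ gives
$$\mathbb ER(Y)\le1-\alpha p+(c_2+c_3)p=Z.$$
Lemma 3.3, applied to $\max\{f(Y_i),c\varepsilon\}$, shows that $\mathbb P(E_2)\le CG$.

*Step 3. Small scales.* Let $E_3$ be the rest of $E$. Put
$$\theta_1=\max\{\theta,\ln9\},\qquad\varepsilon_1=e^{-\theta_1}\ge\varepsilon/9,\qquad Z_1=q+p\varepsilon_1.$$
Take $f$ and $R$ from case (c) with parameter $\theta_1$. On $E_3$ define $a=1/(q+ps)\in[1,1/q]$ and $\omega=as\le1$. We claim that
$$\theta_1\omega^2\rho+\ln Z_1\le\theta\rho+\ln Z.\tag{3.7}$$

This is obvious if $\theta\ge\ln9$. Otherwise $1-s>2\varepsilon/(3(p+q\varepsilon))$, and so
$$1-\omega=\frac{q(1-s)}{1-p(1-s)}\ge\frac{2\varepsilon}{(p/q)(3-2\varepsilon)+3\varepsilon}\ge\frac{2\varepsilon}{3+\varepsilon}.$$
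Hence $1-\omega^2\ge12\varepsilon/(3+\varepsilon)^2\ge3\varepsilon/4$. With $v=\theta_1-\theta$ this gives $\theta_1(1-\omega^2)\ge e^v(\ln9)/12>0.18\,e^v$. Also
$$\ln(Z/Z_1)\ge(Z-Z_1)/Z=\rho(1-e^{-v}).$$
Thus (3.7) follows from
$$(v-1+e^{-v})e^{-v}\le0.18,\qquad v\ge0.$$
To check this, note that at the point of maximum $e^{-v}=1-v/2$, and the maximum equals $(v/2)(1-v/2)$. The positive root of this equation exceeds $1.55$, since $e^{-1.55}<0.225$. So the maximum is less than $0.175$, and (3.7) is proved.

We have $1-a(1-W_s)=\omega\zeta$. Therefore (3.4) and (3.7) imply that on $E_3$
$$\prod_if\bigl(1-a(1-Y_i)\bigr)\ge Z_1^ne^h.\tag{3.8}$$

The number $a$ is random, so we discretize it. Put $\delta=n^{-1/2}$ and $f^*(z)=\max_{1\le b\le1+\delta}f(1-bz)$. Then
$$f^*(z)\le R(1-z)+C/n,\qquad z\in\mathbb R.\tag{3.9}$$
For $z\notin(0,1)$ this holds because $f^*(z)=f(1-z)$. For $z\in(0,1)$ put $y=1-z$. Then $f^*(z)=f(y')$ for some $y'\in[0,y]$ with $y-y'\le\delta(1-y')$. On $[0,1]$ we have $|R'(y')|\le Cy'$ and $|R''|\le C$. Taylor's formula and (3.1) give
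$$R(y)\ge f(y')+c\,y'^2(1-y')^2-C\delta y'(1-y')-C\delta^2\ge f(y')-C\delta^2,$$
which proves (3.9).

Let $a_j=1+j\delta$ for the integers $j\ge0$ with $a_j\le1/q$. By (3.8), on $E_3$ there is a $j$ such that $\prod_if^*(a_j(1-Y_i))\ge Z_1^ne^h$. Lemma 3.4 gives
$$\mathbb ER\bigl(1-a_j(1-Y)\bigr)+C/n\le Z_1-q(1-\varepsilon_1)j^2/n+C/n\le Z_1e^{(C-cj^2)/n}.$$
Apply Lemma 3.3 to $\max\{f^*(a_j(1-Y_i)),c\varepsilon\}$ with $w=cj^2-C$, and sum over $j$. We obtain $\mathbb P(E_3)\le CG$. This completes the proof of (1.8) and (1.9).

*Proof of (1.10).* The condition $t^2\le q/(1+p)$ is equivalent to $\rho\ge p^2$. The function $s\mapsto\mathbb EW_s^2$ is convex, with values $p^2$ and $\rho$ at $0$ and $1$. By (3.4) we have $\sum Y_i^2\le n\rho$ on $E\cap\{s<1\}$.

The third derivative of $w\mapsto e^{-\theta w}$ is negative. By the remainder formula for Hermite interpolation at $w=0,1,1$, the quartic (3.3) therefore majorizes $e^{-\theta y^2}$ for every $\theta>0$. Lemma 3.4 gives $\mathbb EY^4\le p$, whence $\mathbb Ee^{-\theta Y^2}\le Z$. Consequently
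$$\mathbb P\Bigl\{\sum Y_i^2\le n\rho\Bigr\}\le e^{n\theta\rho}Z^n=e^{-h}.$$
Adding the first bound in (3.6) gives (1.10). $\square$

In the remaining two proofs we normalize $B_n=1$ and put
$$\lambda=L^{-2/(r-2)},\qquad\varepsilon=e^{-\theta}=u^2(x/\sqrt\lambda),$$
so that $x\sqrt\varepsilon=(1-\varepsilon)\sqrt\lambda$. Both proofs use the bound
$$\mathbb P\{M_n\ge xV_n,\ V_n^2>\varepsilon\}\le e^{-\lambda\psi(\varepsilon)}.\tag{3.10}$$
To prove it, append zero summands, which changes neither $M_n$ nor $V_n$, and let $n\to\infty$. Take $t$ from (1.6), and choose $p$ so that (1.7) gives our $\varepsilon$. Then $np\to\lambda$, $h\to\lambda\psi(\varepsilon)$ and $s\to M_n/(x\sqrt\varepsilon)$. The last limit exceeds $1$ on the event in (3.10). So (3.10) follows from Fatou's lemma and the first bound in (3.6), which required only two moments.

*Proof of Theorem* **1.1**. Put $U_i=-\sqrt\lambda X_i$. Then $\sum\mathbb EU_i^2=\sum\mathbb E|U_i|^3=\lambda$. For any function $f$ from Lemma 3.1, the inequality $f\le R$ gives
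$$\mathbb E\prod_if(U_i)\le e^{\lambda(c_2+c_3)}.\tag{3.11}$$

Let $\varepsilon'=\varepsilon$ if $\theta\ge\ln9$, and $\varepsilon'=\varepsilon/9$ otherwise. Use case (c) with parameter $-\ln\varepsilon'$. Markov's inequality gives
$$\mathbb P\{V_n^2\le\varepsilon'\}\le e^{-\lambda\psi(\varepsilon')}\le e^{-\lambda\psi(\varepsilon)}.$$

If $\theta<\ln9$, there remains the event where $M_n\ge xV_n$ and $V_n=s\sqrt\varepsilon$ with $1/3\le s\le1$. On it $\sum U_i^2=\lambda\varepsilon s^2$ and $-\sum U_i\ge\lambda(1-\varepsilon)s$. With $f$ from case (b),
$$\sum_i\ln f(U_i)\ge\lambda A\varepsilon(4s/3-s^2)\ge\lambda A\varepsilon/3=\lambda(\alpha-\theta\varepsilon).$$
By (3.11) this event also has probability at most $e^{-\lambda\psi(\varepsilon)}$.

Adding (3.10), we get the first inequality in (1.1). The second is (2.1). $\square$

*Proof of Theorem* **1.2**. Let $\mathcal K$ be the set of probability measures $K$ on $\mathbb R$ with $\int|y|^{r-2}dK\le L$. It is convex and weakly compact. For $\alpha\ge0$ and $A>0$ put
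$$f(y)=e^{-\alpha y-Ay^2},\qquad g(y)=\frac{f(y)-1+\alpha y}{y^2},\qquad g(0)=\frac{\alpha^2}2-A.$$
The function $g$ is bounded and continuous. The measure $\sum_iy^2\,\mathbb P\{-X_i\in dy\}$ belongs to $\mathcal K$, so
$$\ln\mathbb Ee^{\alpha M_n-AV_n^2}\le\max_{K\in\mathcal K}\int g\,dK.\tag{3.12}$$

*Step 1. The maximizers.* Let $A>\alpha^2/6$. We show that every maximizer in (3.12) has the form $(1-\varphi)\delta_0+\varphi\delta_b$ with $b>0$. If $\alpha=0$, then $g$ is even, and the claim is understood after reflecting $K$ to $[0,\infty)$.

The maximum is a concave non-decreasing function of $L$. A supporting line at $L$ gives numbers $k_2$ and $k_3\ge0$ such that $g(y)\le k_2+k_3|y|^{r-2}$, with equality on the support of every maximizer. If $\alpha>0$, the inequality in (3.2) is strict. Then $g(-y)<g(y)$ for $y>0$, and there are no negative points of equality.

Suppose that there are two positive points of equality. Then
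$$1-\alpha y+k_2y^2+k_3y^r-f(y)$$
has double zeros at these points and at $0$. So its third derivative has three positive zeros. In other words, the function
$$y^{3-r}f'''(y)=y^{3-r}\ell\,(6A-\ell^2)f(y),\qquad\ell=\alpha+2Ay,$$
takes some nonnegative value three times on $(0,\infty)$. But this function is positive and strictly log-concave up to its only positive zero, and negative afterwards. This contradiction proves the claim.

*Step 2. One scale.* We show that for $z>0$ and $0<v\le1$
$$\mathbb P\{M_n\ge z(v+V_n^2/v)/2\}\le e^{-H_r(z,L)}.\tag{3.13}$$
This linearization of $V_n$ is the one used by Shao 1997.

Take $A=\alpha z/(2v)$, and put
$$\Psi(\alpha,K)=\alpha zv/2-\int g\,dK,\qquad0\le\alpha\le\alpha_0=3z/v.$$
In this range $A\ge\alpha^2/6$ and $|g|\le\max|f''|\le CA$. The function $\Psi$ is continuous and concave in $\alpha$, and continuous and affine in $K$. By the minimax theorem it has a saddle point $(\alpha,K)$.

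We have $\alpha>0$, because $\partial_\alpha\Psi(0,K)=z(v+1/v)/2>0$. We have $\alpha<\alpha_0$, because the saddle value is nonnegative while $\Psi(\alpha_0,\delta_0)=3z^2/2-3z^2/v^2<0$. By Step 1, $K=(1-\varphi)\delta_0+\varphi\delta_b$.

Put
$$\bar\varepsilon=f(b),\qquad m=(1-\varphi)\alpha+\varphi(1-\bar\varepsilon)/b,\qquad w=1-\varphi+\varphi\bar\varepsilon.$$
The equation $\partial_\alpha\Psi=0$ reads $m=z(v+w/v)/2$. Hence $m\ge z\sqrt w$, so $(\alpha,b,\varphi,\bar\varepsilon)$ satisfies (1.3) at level $z$. Moreover,
$$\Psi(\alpha,K)=\alpha m-Aw-\int g\,dK=(1-\varphi)\alpha^2/2+\varphi\psi(\bar\varepsilon)/b^2\ge H_r(z,L).$$
Now (3.13) follows from (3.12) and Markov's inequality.

*Step 3. All scales.* Write $H(x)=H_r(x,L)$. The choice $\varphi=0$ gives $H(x)\le x^2/2$. The choice $\varphi=1$, $b=\lambda^{-1/2}$ gives $H(x)\le\lambda\psi(\varepsilon)$. The substitution
$$(\alpha,b)\mapsto(k\alpha,b/k),\qquad k\ge1,\tag{3.14}$$
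shows that $H(kz)\le k^2H(z)$. Hence for $z=x/\cosh(1/x)$
$$H(z)\ge H(x)-\tfrac12x^2\tanh^2(1/x)\ge H(x)-\tfrac12.$$

If $M_n\ge xV_n$ and $|\ln(V_n/v)|\le1/x$, then the event in (3.13) occurs with this $z$. Put $\theta_r=r/(r-2)$. The range $e^{-\theta_r}\le V_n^2\le1$ is covered by $\lceil x\theta_r/4\rceil$ such intervals with $v\le1$. It therefore contributes at most $\sqrt e\,(1+x\theta_r/4)e^{-H(x)}$. The range $V_n^2>\varepsilon$ contributes at most $e^{-H(x)}$ by (3.10).

There remains the range $V_n^2\le\varepsilon'=e^{-\theta'}$, where $\theta'=\max\{\theta,\theta_r\}$. Take $\alpha=0$ and $A=\theta'\lambda$. Then $g$ increases in $|y|$. In the maximizer from Step 1 we can thus replace $b$ by $(L/\varphi)^{1/(r-2)}\ge\lambda^{-1/2}$. So the maximum in (3.12) is at most
$$-\lambda\min_{0\le\varphi\le1}\bigl[(1-\varphi)\theta'+\varphi^{\theta_r}(1-\varepsilon')\bigr]=-\lambda(1-\varepsilon'),$$
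where we used $\varphi^{\theta_r}\ge1-\theta_r(1-\varphi)$. Hence
$$\mathbb P\{V_n^2\le\varepsilon'\}\le e^{-\lambda\psi(\varepsilon')}\le e^{-H(x)}.$$
Adding the three contributions gives (1.4).

*Step 4. Optimality.* Let $2<r\le3$. By scaling, $H_r(x\sqrt N,LN^{1-r/2})=NH_r(x,L)$. Also $H_3(x,L)$ is non-increasing in $L$, since the derivative of $\psi(u^2(z))$ divided by $z$ decreases (see Section 2). Thus (1.1) and (1.4) give the upper bound in (1.5).

For the lower bound take parameters satisfying (1.3), and let $J$ be the corresponding value in (1.2). For $r=3$ take $\varphi=1$, $b=L$ and $\varepsilon=u^2(xL)$, so that $J=H_3(x,L)$. By (3.14), an arbitrarily small increase of $J$ makes both inequalities in (1.3) strict.

Put $\mu=N\varphi/b^2$. Take $m$ symmetric summands $\pm\sqrt{N(1-\varphi)/m}$ and $m$ summands $b(p-\eta_i)$ with $p=\mu/m$. As $m\to\infty$, their Lyapunov fraction tends to $\varphi b^{r-2}N^{1-r/2}<LN^{1-r/2}$. The pair $(M_{2m},V_{2m}^2)$ converges in law to
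$$(M,V^2)=\bigl(\Gamma+b(\mu-\nu),\ N(1-\varphi)+b^2\nu\bigr).$$
Here $\Gamma$ is a centered Gaussian variable with variance $N(1-\varphi)$, and $\nu$ is an independent Poisson variable with mean $\mu$.

The event $\{\Gamma\ge N(1-\varphi)\alpha,\ \nu=\lfloor\varepsilon\mu\rfloor\}$ implies $M>x\sqrt N\,V$. As $N\to\infty$ it has probability $e^{-NJ+o(N)}$. The portmanteau theorem for open sets gives
$$\Pi_r(x\sqrt N,LN^{1-r/2})\ge e^{-NJ+o(N)}.$$
Taking the infimum over $J$ completes the proof. $\square$
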